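# When Does Empirical Welfare Maximization Overtake CATE Estimation? Exact Regret under a Hard Budget at Every Batch Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Scarce treatments are often assigned to a batch of $m$ units by solving a knapsack problem whose item values are learned from $n$ observations. The values can be fitted by estimating the conditional average treatment effect (CATE), or chosen by empirical welfare maximization (EWM). A recent paper finds the misspecification level at which EWM overtakes CATE estimation in one model, with four covariate types, one parameter and $m=3$. We solve the comparison for smoothly distributed covariates, any fixed number of parameters, heterogeneous costs, and batch sizes from $2$ to $n$. Under correct specification, the regret of EWM has exact order $\min\{\sqrt m/n,\,n^{-2/3}\}$, while that of CATE estimation has order $1/n$. We obtain the leading constants and show that the ordering reverses at an explicit misspecification level of order $\min\{m^{1/4}n^{-1/2},\,n^{-1/3}\}$. For $m=o(n^{2/3})$ and Gaussian noise, the constant of EWM is locally minimax over unrestricted misspecification. We also extend the four-type theorem to every finite covariate space, and our regret expansions to cross-fitted doubly robust scores.

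## 1 Introduction

A program with a fixed budget must decide which members of each arriving cohort to treat. When costs differ across units, this is a knapsack problem, and the value of each item is an unknown treatment effect.

There are two standard ways to learn these values. CATE estimation fits a regression model and passes its predictions to the knapsack solver. EWM searches the same model for the parameter whose allocations have the largest estimated welfare (Kitagawa and Tetenov, 2018; Athey and Wager, 2021).

Anonymous (2026) compares the two in a four-type model with batches of three. Inverse-variance CATE estimation wins when its model is correct, and EWM wins once the misspecification exceeds an explicit multiple of $n^{-1/2}$. That analysis rests on an exact tie, which reduces learning to a choice between two policies. *It leaves open what happens with a continuum of policies, and what role the batch size plays.*

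The batch size turns out to set the scale of the comparison. A unit is treated when its score exceeds the opportunity cost imposed by the rest of its batch. This cost is random, so competition smooths the EWM criterion. As the batch grows, the cost concentrates, and EWM learns only from a narrow band of marginal units. Regression continues to use the whole sample. We therefore ask:

> *For batches of size $m$, how much regret does EWM pay for its robustness, and how wrong must the CATE model be to justify that price?*

Our **contributions** are the following. (1) We derive the expected regret of both methods, with exact constants, for batch sizes up to $n$ (Theorem 1). This gives the reversal threshold, which has order $n^{-1/2}$ only for bounded batches (Corollary 1). (2) We extend the earlier four-type comparison to arbitrary finite type spaces, costs, budgets and fixed batch sizes (Proposition 3). (3) We prove that the $\sqrt m$ price is unavoidable under unrestricted misspecification (Theorem 2). Against a fixed continuous direction of misspecification, training on shorter batches reduces it by an unbounded factor (Corollary 2). (4) We allow estimated nuisance functions (Theorem 3).

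## 2 Related Work

**Estimation versus direct optimization.** The batch model, the two criteria and the threshold question come from Anonymous (2026). Elmachtoub et al. (2023) compare estimate-then-optimize with integrated methods for smooth costs. Lan et al. (2025) obtain the corresponding bias–variance tradeoff under local misspecification. Our fixed-$m$ formulas have the same shape as theirs. Their regularity conditions make every method root-$n$ consistent, whereas our criterion is a piecewise constant U-statistic whose order may diverge. Hu et al. (2022) show that plug-in rules can have faster rates in contextual linear optimization. Yang and Yuan (2026) study the local minimax limits of sample average approximation for linear objectives.

**Discontinuous criteria.** Kim and Pollard (1990) developed cube-root asymptotics. Crippa (2024) uses them to find the $n^{-2/3}$ regret of EWM over threshold rules, and improves it by kernel smoothing in the manner of Horowitz (1992). Sherman (1993) and Cavanagh and Sherman (1998) show that averaging in a U-statistic of fixed order restores root-$n$ rates for rank estimators. These two phenomena are the endpoints of Theorem 1. Our contribution is the transition between them, with its constants, for an exact knapsack solver.

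**Budgets and prices.** Thresholding the benefit–cost ratio goes back to Dantzig (1957). Cerulli (2026) and Haghi et al. (2026) use such prices to learn constrained policies. Our smoothing argument differentiates an expected maximizer through the density of its inputs, as Berthet et al. (2020) do for artificially perturbed optimizers. Here the other units supply the perturbation.

## 3 Problem Setup

**Data and scores:** The observations $(X_i,A_i,Y_i)$, $i\le n$, are i.i.d. and satisfy consistency, ignorability, overlap and no interference. With outcome regressions $\mu_0,\mu_1$ and propensity $e$, the doubly robust score
$$\Gamma=\mu_1(X)-\mu_0(X)+\frac{A\{Y-\mu_1(X)\}}{e(X)}-\frac{(1-A)\{Y-\mu_0(X)\}}{1-e(X)}$$
has conditional mean equal to the CATE $\tau(X)$. We write
$$\Gamma=\tau(X)+\varepsilon,\qquad \tau=b+\delta g,\qquad \delta=\delta_n\to0 .$$
The working model is $f_\theta=b+\theta^\top\psi$, with $\theta$ in the ball $\Theta=\{\theta\in\mathbb R^d:|\theta|\le\bar\theta\}$. It is correctly specified when $g$ lies in the span of the coordinates of $\psi$.

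**Assumption 1 (Noise).** *The law of $(X,\varepsilon)$ does not depend on $n$. The variance $\sigma^2(X)=\mathbb E[\varepsilon^2\mid X]$ is bounded away from zero, and $\mathbb E[|\varepsilon|^q\mid X]$ is bounded for every $q$.*

**Allocation and regret:** Costs satisfy $1\le c(x)\le\bar c$. For a batch $x_{1:m}$, let $z(\theta)\in\{0,1\}^m$ be the lexicographically largest maximizer of $\sum_jz_jf_\theta(x_j)$ subject to $\sum_jz_jc(x_j)\le B$. For a fresh i.i.d. batch, put
$$V(\theta)=\mathbb E\Big[\frac1m\sum_{j=1}^m z_j(\theta)\tau(X_j)\Big],\qquad \mathcal E(\theta)=\max_\Theta V-V(\theta).$$
Allocation regret, measured against the oracle that knows $\tau$, equals $\mathcal E(\theta)$ plus a term that does not depend on $\theta$. That term vanishes under correct specification. Ranking methods by the excess regret $\mathcal E$ is therefore the same as ranking them by allocation regret.

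**The two criteria:** Let $\widehat V(\theta)$ be the average of $m^{-1}\sum_jz_j(\theta)\Gamma_{i_j}$ over all ordered batches of $m$ distinct observations. The CATE and EWM estimators are measurable selections
$$\widehat\theta_R\in\arg\min_{\Theta}\sum_i\frac{\{\Gamma_i-f_\theta(X_i)\}^2}{\sigma^2(X_i)},\qquad \widehat\theta_D\in\arg\max_\Theta\widehat V(\theta).$$

**Assumption 2 (Smooth design).** *We have $X=(R,Z)$, where $c=c(Z)$ and $R=b(X)/c(Z)$ is the baseline benefit–cost ratio. Given $Z=z$, the ratio has density $a(r,z)^2$. The function $a(\cdot,z)$ is $C^2$ on $\mathbb R$ and vanishes outside $[r_-,r_+]\subset(0,\infty)$, and $\psi(\cdot,z)$ is $C^3$. These functions and derivatives are bounded uniformly in $z$. The functions $g$ and $\sigma$ are bounded, and continuous in $r$.*

The remaining covariates $Z$ are arbitrary. As in Anonymous (2026), $\bar\theta$ is a small constant, so that all scores are positive. It does not depend on $n$ or $m$. Write $r_\theta=f_\theta/c$.

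**Assumption 3 (Growing batches).** *If $m\to\infty$, then the costs and $B$ are integers, and $B/m\to\alpha=\mathbb E[c\,\mathbf 1\{R>\lambda\}]$ for some $\lambda$. With*
$$\nu(u)=\mathbb E[a(\lambda,Z)^2u(\lambda,Z)],$$
*the set $\mathcal C=\{j:\nu(\mathbf 1\{c=j\})>0\}$ of costs present at the cutoff is nonempty and has greatest common divisor one.*

Throughout, $C$ is a positive constant that may change between occurrences and does not depend on $n$ or $m$. We write $\Phi$ and $\varphi$ for the standard normal distribution function and density.

## 4 Statistical Comparison across Batch Sizes

We first express both the value and the EWM criterion through treatment probabilities. We then identify the observations that EWM uses, compute the regrets and locate the reversal. Proofs are in the appendices.

### 4.1 Treatment Probabilities and Allocation Sensitivity

Let $p_\theta(x)$ be the probability that a unit with covariates $x$ is treated when it is placed at a random position among $m-1$ random competitors. Let $\widehat p_i(\theta)$ be the fraction of sample batches containing observation $i$ in which it is treated. Counting batches gives
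$$V(\theta)=\mathbb E[\tau(X)p_\theta(X)],\qquad \widehat V(\theta)=\frac1n\sum_{i=1}^n\Gamma_i\,\widehat p_i(\theta).\tag{1}$$

**Proposition 1 (Competition smooths the allocation).** *Under Assumption 2, $p_\theta(x)$ is $C^2$ in $\theta$. For all $m$ and $B$, its gradient $K_\theta(x)$ satisfies*
$$|K_\theta|\le C\sqrt{m\min(p_\theta,1-p_\theta)},\qquad |\nabla_\theta K_\theta|\le Cm .$$

We write $K=K_0$. To first order, $K(X_i)$ is the weight that EWM places on observation $i$. The corresponding regression weight is $\psi(X_i)/\sigma^2(X_i)$.

### 4.2 Which Observations Does EWM Use?

For growing batches, let $\lambda_\theta$ solve $\mathbb E[c\,\mathbf 1\{r_\theta>\lambda_\theta\}]=B/m$, and define
$$\ell_\theta=r_\theta-\lambda_\theta,\qquad \chi=\frac\psi c-\frac{\nu(\psi)}{\nu(c)},\qquad \omega^2=\frac{\operatorname{Var}(c\,\mathbf 1\{R>\lambda\})}{\nu(c)^2}.$$

**Proposition 2 (The marginal band).** *Under Assumptions 2 and 3, for large $m$ and all $\theta\in\Theta$,*
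$$|p_\theta-\mathbf 1\{\ell_\theta>0\}|+m^{-1/2}|K_\theta|\le Ce^{-\sqrt m|\ell_\theta|/C}.\tag{2}$$
*As $m\to\infty$ and $\theta\to0$ at any relative rate, uniformly in $x$,*
$$p_\theta=\Phi\Big(\frac{\sqrt m\,\ell_\theta}{\omega}\Big)+o(1),\qquad \frac{K_\theta}{\sqrt m}=\frac1\omega\varphi\Big(\frac{\sqrt m\,\ell_\theta}{\omega}\Big)\chi+o(1).\tag{3}$$

Thus EWM effectively uses about $n/\sqrt m$ observations.

With discrete covariates, $p_\theta$ jumps at a tie, and the jump takes the place of the gradient. Put $J=\mathbb E[\psi\psi^\top/\sigma^2]$.

**Proposition 3 (Arbitrary finite type spaces).** *Let Assumption 1 hold, let $X$ have finite support, let $d=1$, and fix $m$, $B$ and the costs. Let $\pi_\pm$ be the policies induced by small positive and negative $\theta$, with treatment probabilities $p_\pm$, and set $K=p_+-p_-$. Suppose $\delta=h/\sqrt n$ with $h>0$, and $\mathbb E[Kg]>0$. Let CATE estimation choose between $\pi_\pm$ by the sign of $\widehat\theta_R$, and EWM by comparing their empirical values. Then $\pi_+$ is the better policy, and $\sqrt n$ times the expected loss relative to it converges to $h\,\mathbb E[Kg]\,\Phi(-hI)$, where respectively*
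$$I=I_R=\frac{\mathbb E[\psi g/\sigma^2]}{\sqrt J},\qquad I=I_D=\frac{\mathbb E[Kg]}{\sqrt{\mathbb E[\sigma^2K^2]}}.$$
*If $g=\psi$, then $I_R\ge I_D$, with equality only when $\sigma^2K$ is proportional to $\psi$.*

In the notation of Anonymous (2026), $K=2p_Ep_1p_2\,(1/p_E,-1/p_1,-1/p_2,0)$ on the types $(E,L_1,L_2,N)$, and $g=\psi-\rho\kappa\mathbf 1_N$. Substitution gives the regret comparisons in that paper's Theorems 2 and 3. We now return to smooth designs.

### 4.3 Exact Regret: The Gain from Pooling Grows with the Batch

We distinguish three regimes, each with a scale $s=s_n$.

| Regime | Batch size | Scale $s$ |
|---|---|---|
| (i) | $m\ge2$ and $B$ fixed | $m^{1/4}n^{-1/2}$ |
| (ii) | $m\to\infty$ and $m=o(n^{2/3})$ | $m^{1/4}n^{-1/2}$ |
| (iii) | $m\le n$ and $m^{1/2}n^{-1/3}\to\gamma\in(0,\infty]$ | $n^{-1/3}$ |

In regime (i), define
$$H=\mathbb E[K\psi^\top],\qquad \beta_D=H^{-1}\mathbb E[Kg],\qquad \Omega=m^{-1/2}\mathbb E[\sigma^2KK^\top].$$
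In regimes (ii) and (iii), use their limits
$$H=\nu(c\chi\chi^\top),\qquad \beta_D=H^{-1}\nu(\chi g),\qquad \Omega=\frac{\nu(\sigma^2\chi\chi^\top)}{2\sqrt\pi\,\omega}.$$
The matrix $H$ is symmetric and positive semidefinite. We assume it is nonsingular, which excludes parameter directions that do not affect the allocation to first order. Then $J$ and $\Omega$ are also nonsingular. Put $\beta_R=J^{-1}\mathbb E[\psi g/\sigma^2]$ and $|u|_H^2=u^\top Hu$.

For regime (iii), let $\Phi_\gamma(y)=\Phi(\gamma y/\omega)$, with $\Phi_\infty(y)=\mathbf 1\{y>0\}$. Let $\mathbb G_\gamma$ be the continuous centered Gaussian process on $\mathbb R^d$ with $\mathbb G_\gamma(0)=0$ and
$$\mathbb E\{\mathbb G_\gamma(u)-\mathbb G_\gamma(v)\}^2=\nu\Big(\sigma^2\int\{\Phi_\gamma(y+u^\top\chi)-\Phi_\gamma(y+v^\top\chi)\}^2dy\Big).\tag{4}$$
Let $U_\gamma$ maximize $\mathbb G_\gamma(u)-|u|_H^2/2$.

**Theorem 1 (Regret at every batch size).** *Let Assumptions 1–3 hold, with $H$ nonsingular. In each regime, and for every sequence $\delta\to0$,*
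$$2\,\mathbb E\,\mathcal E(\widehat\theta_R)=\frac{\operatorname{tr}(HJ^{-1})}{n}+\delta^2|\beta_R-\beta_D|_H^2+o(n^{-1}+\delta^2),\tag{5}$$
$$2\,\mathbb E\,\mathcal E(\widehat\theta_D)=v_n+o(v_n+\delta^2),\tag{6}$$
*where*
$$v_n=\begin{cases}\dfrac{\sqrt m}{n}\operatorname{tr}(H^{-1}\Omega)&\text{in regimes (i) and (ii)},\\[2mm] n^{-2/3}\,\mathbb E|U_\gamma|_H^2&\text{in regime (iii)}.\end{cases}$$
*The constants are positive and finite, so $v_n\asymp\min\{\sqrt m/n,\,n^{-2/3}\}$.*

Under correct specification, $\beta_R=\beta_D$. For $\delta=O(n^{-1/2})$, the ratio of EWM regret to CATE regret then has exact order $\min\{\sqrt m,n^{1/3}\}$.

### 4.4 Local Misspecification

The remaining results keep the assumptions of Theorem 1.

**Corollary 1 (Reversal threshold).** *If $\beta_R\ne\beta_D$, define*
$$\delta_*^2=\frac{v_n-\operatorname{tr}(HJ^{-1})/n}{|\beta_R-\beta_D|_H^2}.$$
*Then $\delta_*\asymp\min\{m^{1/4}n^{-1/2},n^{-1/3}\}$. For large $n$, CATE estimation has strictly smaller expected allocation regret if $\limsup|\delta|/\delta_*<1$, and EWM does if $\liminf|\delta|/\delta_*>1$.*

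With growing batches, CATE estimation thus remains preferable over a range of misspecification much larger than the sampling error $n^{-1/2}$. The next theorem shows that, for $m=o(n^{2/3})$, no other rule obtains full robustness more cheaply than EWM.

**Theorem 2 (The price of robustness).** *In regimes (i) and (ii), let $\varepsilon$ be conditionally Gaussian. For every fixed $M$, and for every sequence of $\Theta$-valued estimators $\widehat\theta$, respectively,*
$$\sup_{\|\tau-b\|_\infty\le Ms}\frac{2\,\mathbb E\,\mathcal E(\widehat\theta_D)}{v_n}\to1,\qquad \lim_{M\to\infty}\liminf_{n\to\infty}\sup_{\|\tau-b\|_\infty\le Ms}\frac{2\,\mathbb E\,\mathcal E(\widehat\theta)}{v_n}\ge1 .$$

The least favorable deviations lie inside the marginal band, so they change with $m$. Against a fixed continuous direction $g$, it pays to widen the band.

**Corollary 2 (Training on shorter batches).** *In regimes (ii) and (iii), let $\widehat\theta'$ be EWM computed with batch size $m'$ and integer budget $B'$, where $m'\to\infty$, $m'=o(\min\{m,n^{2/3}\})$ and $B'/m'\to\alpha$. Deploy it on batches of size $m$. If $\delta=O(s)$, then $\mathbb E\,\mathcal E(\widehat\theta')=o(v_n)$. In particular, if $\beta_R\ne\beta_D$ and $|\delta|\asymp\delta_*$, then*
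$$\frac{\mathbb E\,\mathcal E(\widehat\theta')}{\min\{\mathbb E\,\mathcal E(\widehat\theta_R),\ \mathbb E\,\mathcal E(\widehat\theta_D)\}}\to0 .$$

### 4.5 Estimated Nuisance Functions

Use a fixed number of folds (Chernozhukov et al., 2018). Compute the scores and regression weights in each fold from estimates $\widehat\mu_0,\widehat\mu_1,\widehat e,\widehat\sigma$ fitted on the other folds.

**Theorem 3 (Cross-fitting).** *Suppose that, for some $\zeta_n\to0$ and with probability $1-o(1/n)$, all four estimates have sup-norm error at most $\zeta_n$ in every fold, and*
$$\|\widehat e-e\|_\infty\big(\|\widehat\mu_0-\mu_0\|_\infty+\|\widehat\mu_1-\mu_1\|_\infty\big)\le\zeta_nn^{-1/2}.$$
*Then Theorem 1 and Corollaries 1 and 2 hold for the cross-fitted estimators.*

## 5 A Closed-Form Example

Take unit costs, $\sigma=1$, and a scalar feature $\psi$ with mean zero and variance one, independent of $R$. Then $\alpha$ is the treated share. If $q_0$ is the density of $R$ at $\lambda$, we have $J=1$, $H=q_0$ and $\omega=\sqrt{\alpha(1-\alpha)}/q_0$. In regime (ii) with $\delta=0$,
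$$\frac{\mathbb E\,\mathcal E(\widehat\theta_D)}{\mathbb E\,\mathcal E(\widehat\theta_R)}\sim\sqrt{\frac{m}{4\pi\alpha(1-\alpha)}} .$$
This expression does not depend on the law of $R$. At $m=100$ and $\alpha=0.1$ it equals about $9.4$.

Now let the model omit an interaction, so that $g=\psi\,k(R)$. Regression targets the average slope $\beta_R=\mathbb Ek(R)$, and EWM targets the slope at the cutoff, $\beta_D=k(\lambda)$. If these differ, the reversal occurs at
$$n\delta_*^2\{k(\lambda)-\mathbb Ek(R)\}^2\sim\sqrt{\frac{m}{4\pi\alpha(1-\alpha)}} .$$

## 6 Conclusion

Under a hard budget, the batch size acts as a smoothing parameter for EWM, with bandwidth of order $m^{-1/2}$. It determines the regret of EWM and the amount of misspecification needed for EWM to overtake regression. Our results assume positive scores, a small parameter ball of fixed dimension, and integer costs when the batch grows. We do not address the computation of the EWM maximizer, and we make no minimax claim in regime (iii).

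## A Proof of the Smoothing Proposition

Let $\mathrm{OPT}_\theta(B')$ be the largest total score obtainable from the $m-1$ competitors with budget $B'$. The opportunity cost of treating a unit of cost $c$ is
$$T_c(\theta)=\mathrm{OPT}_\theta(B)-\mathrm{OPT}_\theta(B-c).$$
A unit with $c>B$ is never treated and can be ignored. Any other unit $x$ is treated if $f_\theta(x)>T_{c(x)}(\theta)$, and untreated if the reverse strict inequality holds. The map $T_c$ is $Cm$-Lipschitz in $\theta$ and positively homogeneous in the competitors' scores.

Let $\eta=(\theta,y)$, with $y$ in a fixed compact subset of $(0,\infty)$, and put $F_c(\eta)=\mathbb P(T_c(\theta)<y)$. For small $\bar\theta$, the map $r\mapsto r_\theta(r,z)$ has derivative in $[1/2,3/2]$. Let $\iota_\eta(\cdot,z)$ be the inverse of $r\mapsto r_\theta(r,z)/y$. With respect to the product of Lebesgue measure and the law of $Z$, the pair $(r_\theta(X)/y,Z)$ has density $k_\eta^2$, where
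$$k_\eta(v,z)=a(\iota_\eta(v,z),z)\{\partial_v\iota_\eta(v,z)\}^{1/2}.$$
This function has uniformly bounded support in $v$, and two bounded continuous derivatives in $\eta$. Hence $\eta\mapsto k_\eta$ is $C^2$ in $L^2$. Since $\|k_\eta\|_2=1$, each first derivative $\partial k_\eta$ is orthogonal to $k_\eta$.

Let $\mathbf k=k_\eta^{\otimes(m-1)}$. Its first derivative is a sum of $m-1$ orthogonal terms of bounded norm, so $\|\partial\mathbf k\|_2\le C\sqrt m$. Its second derivative has $m-1$ terms in which one factor is differentiated twice. The other terms are indexed by unordered pairs of factors, and different pairs are orthogonal. Thus $\|\partial^2\mathbf k\|_2\le Cm$.

By homogeneity, $F_c(\eta)=\int_{\mathcal A}\mathbf k^2$ for a set $\mathcal A$ that does not depend on $\eta$. Therefore
$$\partial F_c=2\int_{\mathcal A}\mathbf k\,\partial\mathbf k=-2\int_{\mathcal A^c}\mathbf k\,\partial\mathbf k .$$
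Cauchy–Schwarz gives
$$|\partial F_c|\le C\sqrt{m\min(F_c,1-F_c)},\qquad |\partial^2F_c|\le Cm.\tag{7}$$
In particular, $T_c(\theta)$ has no positive atoms, so $p_\theta(x)=F_{c(x)}(\theta,f_\theta(x))$. The chain rule proves Proposition 1. □

## B Proof of the Marginal Band Proposition

The function $\Psi(\theta,y)=\mathbb E[c\,\mathbf 1\{r_\theta>y\}]$ is $C^1$, with $\partial_y\Psi(0,\lambda)=-\nu(c)<0$ and $\nabla_\theta\Psi(0,\lambda)=\nu(\psi)$. For small $\bar\theta$ and large $m$, the implicit function theorem shows that $\lambda_\theta$ is well defined and $C$-Lipschitz. As $m\to\infty$ and $\theta\to0$, it also gives $\lambda_\theta\to\lambda$ and $\nabla\ell_\theta\to\chi$ uniformly in $x$.

By continuity, we can choose $\bar\theta$ and $y_0>0$ so that, for each $j\in\mathcal C$, the density of $r_\theta(X)$ on $\{c=j\}$ is at least $1/C$ within $2y_0$ of $\lambda_\theta$.

**The greedy cutoff.** Fix $\theta$. The competitors' ratios $r_j=r_\theta(X_j)$ are almost surely distinct. Pack the competitors in decreasing order of ratio, and let $\widehat\lambda$ be the ratio of the first one that does not fit, or zero if all fit. For $y>0$, we have $\widehat\lambda\le y$ exactly when $\sum_jc_j\mathbf 1\{r_j>y\}\le B$. Hoeffding's inequality and the Lindeberg theorem give
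$$\mathbb P(|\widehat\lambda-\lambda_\theta|>y)\le Ce^{-my^2/C}\quad(0<y\le y_0),\qquad \sqrt m(\widehat\lambda-\lambda_\theta)\Rightarrow N(0,\omega^2),\tag{8}$$
where the limit holds along any sequence $\theta\to0$.

**The exact knapsack.** The greedy set $\{j:r_j>\widehat\lambda\}$ has cost in $(B-\bar c,B]$ whenever $\widehat\lambda>0$. Since $\gcd\mathcal C=1$, every integer of modulus at most $\bar c$ is an integer combination of $\mathcal C$ with coefficients bounded by a constant $C_0$.

Suppose each class in $\mathcal C$ has at least $C_0$ competitors in each of $(\widehat\lambda-y,\widehat\lambda)$ and $(\widehat\lambda,\widehat\lambda+y)$. For any integer $B'\in[B-\bar c,B]$, adding and removing a bounded number of these competitors turns the greedy set into a set of cost exactly $B'$. This proves the lower bound in
$$-Cy\le\mathrm{OPT}_\theta(B')-\widehat\lambda B'-\sum_jc_j(r_j-\widehat\lambda)_+\le0,$$
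and the upper bound is weak duality. Hence $|T_c(\theta)/c-\widehat\lambda|\le Cy$.

Let $y\le y_0$. If $|\widehat\lambda-\lambda_\theta|\le y_0$, each of the two intervals contains a cell of a fixed grid of mesh $y/3$ within $2y_0$ of $\lambda_\theta$. A given cell contains fewer than $C_0$ competitors of a given class with probability at most $Ce^{-my/C}$. A union bound gives
$$\mathbb P(|T_c(\theta)/c-\widehat\lambda|>Cy)\le Ce^{-m/C}+Cy^{-1}e^{-my/C}.\tag{9}$$
Combining (8) and (9),
$$\mathbb P(|T_c(\theta)/c-\lambda_\theta|\ge y)\le Ce^{-\sqrt m\,y/C}\tag{10}$$
for $m^{-1/2}\le y\le y_0$. After enlarging $C$, this holds for smaller $y$ trivially, and for larger $y$ because $0\le T_c\le\bar c\sup f_\theta$. Now (10) and Proposition 1 give (2).

**The limits.** Taking $y=m^{-3/4}$ in (9) shows that $\sqrt m\{T_c(\theta)/c-\lambda_\theta\}\Rightarrow N(0,\omega^2)$. The distribution functions converge uniformly, which is the first claim in (3).

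Since this holds along every sequence $\theta\to0$, the function
$$v\mapsto p_{\theta+v/\sqrt m}(x)-\Phi\big(\{\sqrt m\,\ell_\theta(x)+v^\top\chi(x)\}/\omega\big)$$
tends to zero uniformly in $x$ and $|v|\le1$. Its second derivatives are bounded by Proposition 1. By Taylor's theorem its gradient at zero tends to zero uniformly. This is the second claim in (3). □

**Consequences.** In all three regimes,
$$\sup_\Theta\mathbb E|K_\theta|\le C,\qquad m^{-1/2}\mathbb E[\sigma^2KK^\top]\to\Omega,\tag{11}$$
and along any sequence $\theta\to0$,
$$\mathbb E[K_\theta\psi^\top]\to H,\qquad \mathbb E[K_\theta g]\to H\beta_D.\tag{12}$$
For fixed $m$, these follow from Proposition 1. Otherwise, condition on $Z$, substitute $y=\sqrt m\,\ell_\theta(r,Z)$, and apply (3), with (2) as the dominating bound. The constants follow from $\int\varphi^2=1/(2\sqrt\pi)$ and $\nu(c\chi)=0$.

In regimes (i) and (ii) we also have
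$$\mathbb E|K_\theta-K|\to0\quad\text{uniformly for }\theta=O(s).\tag{13}$$
This is immediate in regime (i). In regime (ii), $\sqrt m\,s\to0$, and Proposition 1 and (2) bound the expectation by $C\int\min\{\sqrt m\,s,e^{-|y|/C}\}\,dy\to0$.

## C Proof of the Finite-Type Proposition

Letting $\theta\to0$ shows that both $\pi_+$ and $\pi_-$ maximize $\sum_jz_jb(x_j)$ on every batch. Thus $b$ cancels from their population and empirical value differences. By (1), the population difference is $\delta\,\mathbb E[Kg]$, and the empirical difference is
$$\sum_x\widehat K(x)\,\frac1n\sum_{i:X_i=x}\{\delta g(x)+\varepsilon_i\}.$$
Here $\widehat K(x)$ is the common value of $\widehat p_i(+)-\widehat p_i(-)$ among observations of type $x$. It converges to $K(x)$ in probability because the type frequencies converge. After multiplication by $\sqrt n$, the empirical difference therefore converges in law to $N(h\mathbb E[Kg],\mathbb E[\sigma^2K^2])$.

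The sign of $\widehat\theta_R$ is that of $n^{-1/2}\sum_i\psi(X_i)\sigma^{-2}(X_i)\{\delta g(X_i)+\varepsilon_i\}$, whose limit is $N(h\mathbb E[\psi g/\sigma^2],J)$. Multiplying the two sign-error probabilities by the value gap gives the stated limits. The last assertion is Cauchy–Schwarz. □

## D Uniform Reduction of the EWM Criterion

We show that $\widehat V$ behaves like a sum of independent terms, even when its order $m$ equals $n$. Define
$$\Delta_\theta=p_\theta-p_0,\qquad \xi_i(\theta)=\widehat p_i(\theta)-\widehat p_i(0)-\Delta_\theta(X_i).$$
All suprema are restricted to $\Theta$.

Write $W\prec w$ if $\|W\|_q\le C_{q,\epsilon}n^\epsilon w$ for all $q\ge1$ and $\epsilon>0$, uniformly in any indices. Such bounds can be multiplied, by Hölder's inequality. They also survive a maximum over $n^C$ variables, since the maximum costs a factor $n^{C/q}$ and $q$ is arbitrary.

**Lemma 1 (Counting allocations).** *On any $N$ batches, the list of allocations takes at most $(2Nm)^C$ values as $\theta$ varies. Given the sample covariates, $\Theta$ can be partitioned into $n^C$ cells, within each of which $n^{-1}\sum_i|\xi_i(\theta)-\xi_i(\theta')|\le Cn^{-2}$.*

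*Proof.* Any $L$ affine functions on $\mathbb R^d$ have at most $(2L+1)^d$ sign patterns. For fixed $m$, apply this to the pairwise comparisons of the at most $2^m$ allocations in each batch.

For integer costs, first fix the ordering of scores within each batch, which takes at most $Nm^2$ comparisons. Within a cost class, the solver selects the highest scores, with ties resolved by position. Each batch thus has at most $(m+1)^{\bar c}$ candidate allocations. Comparing these pairwise proves the first claim.

For the second claim we use the sampling argument of Dudley (1978). Suppose $L\ge2$ parameters pairwise disagree on more than a fraction $n^{-2}$ of the sample batches. With positive probability, $N=\lceil2n^2\log L\rceil$ randomly drawn sample batches distinguish them all. Hence $L\le(2Nm)^C$, which implies $L\le n^C$.

A maximal such family gives $n^C$ cells on which $n^{-1}\sum_i|\widehat p_i(\theta)-\widehat p_i(\theta')|\le2n^{-2}$. Refine these cells by a grid of mesh $n^{-3}$, and use that $p_\theta$ is $C\sqrt m$-Lipschitz. □

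**Lemma 2 (Sample treatment probabilities).** *For $t\ge s$,*
$$\sup_{|\theta|\le t}\frac1n\sum_i|\xi_i(\theta)|\prec n^{-1/24}t,\qquad \sup_{|\theta|\le t}\Big|\frac1n\sum_i\varepsilon_i\xi_i(\theta)\Big|\prec n^{-1/24}t^2 .$$

*Proof.* Let $S_1$ denote the first supremum, and let $S_2=\sup_{|\theta|\le t}n^{-1}\{\sum_i\xi_i(\theta)^2\}^{1/2}$.

Condition on the covariates, and choose a point with $|\theta|\le t$ from each cell of Lemma 1 that contains one. At each chosen point, Rosenthal's inequality bounds the conditional $L^q$ norm of $n^{-1}\sum_i\varepsilon_i\xi_i(\theta)$ by $C_qS_2$. Moving within a cell changes this sum by at most $Cn^{-2}\max_i|\varepsilon_i|\prec n^{-2}$. It therefore suffices to prove
$$S_1\prec n^{-1/24}t,\qquad S_2\prec n^{-1/24}t^2.\tag{14}$$

*A maximal inequality.* Fix $X_i$ and its position $j$ in the batch. Averaging $z_j(\theta)-z_j(0)$ over sample competitors gives a U-statistic of order $m-1$. Suppose that, for all $|\theta|\le t$, its kernel vanishes outside an event of probability at most $p^*$.

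By Hoeffding's (1963) representation, this statistic is an average, over permutations, of means of $N=\lfloor(n-1)/(m-1)\rfloor\ge n/(2m)$ independent blocks. Apply Jensen's inequality and symmetrization. Given the blocks, Lemma 1 leaves at most $n^C$ Rademacher sums. Each has coefficients in $\{0,\pm1\}$, supported on the blocks where the event occurs. The number of these blocks has $L^q$ norm at most $C_q(Np^*+1)$. Khintchine's inequality, followed by averaging over positions, gives
$$\max_i\sup_{|\theta|\le t}|\xi_i(\theta)|\prec\Big\{\frac mn\Big(p^*+\frac mn\Big)\Big\}^{1/2}.\tag{15}$$

*The case $m\le n^{1/6}$.* The kernel vanishes unless $|T_{c(X_i)}(0)-b(X_i)|\le Cmt$. If $Cmt\le r_-/2$, then (7) bounds the probability of this event by $Cm^{3/2}t$. Otherwise the same bound is trivial. Since $t\ge n^{-1/2}$, the right side of (15) is at most
$$Cm^{5/4}(t/n)^{1/2}\le Cn^{-7/24}t^{1/2}.$$
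Thus $S_1\prec n^{-7/24}t^{1/2}$ and $S_2\prec n^{-19/24}t^{1/2}$. Using $t\ge n^{-1/2}$ again gives (14).

*The case $m>n^{1/6}$.* Put $y=m^{-1/2}\log^2n$. Call a set of competitors bad if $|T_c(\theta)/c-\lambda_\theta|\ge y$ for some $c$ and $\theta$. By (10) on a grid of mesh $n^{-2}$, and by Lipschitz continuity, this has probability at most $n^Ce^{-(\log n)^2/C}$. The fraction of bad competitor sets for observation $i$ lies in $[0,1]$ and has that probability as its mean. It is therefore $\prec n^{-2}$.

If $|\ell_\theta(X_i)|>y$ and the competitors are not bad, the decision for $i$ is $\mathbf 1\{\ell_\theta(X_i)>0\}$. Hence the supremum of $|\xi_i(\theta)|$, over all $i$ and $\theta$ with $\min\{|\ell_\theta(X_i)|,|\ell_0(X_i)|\}>y$, is $\prec n^{-2}$.

The variable $\ell_\theta(X)$ has bounded density. Binomial moment bounds on the same grid show that the number of remaining indices is $\prec n/\sqrt m$, uniformly in $\theta$. For these indices use (15) with $p^*=1$. We obtain
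$$S_1\prec n^{-1/2},\qquad S_2\prec m^{1/4}/n .$$
In regime (ii), these bounds equal $m^{-1/4}s$ and $m^{-1/4}s^2$, and $m^{-1/4}\le n^{-1/24}$. In regime (iii), they are at most $n^{-1/6}s$ and $n^{-1/12}s^2$. This proves (14). □

**Lemma 3 (The leading process).** *Let $(X_i,w_i)$ be i.i.d., with all conditional moments of $w$ given $X$ bounded. Put $L_w(\theta)=n^{-1}\sum_i\{w_i\Delta_\theta(X_i)-\mathbb E[w\Delta_\theta]\}$. For $t\ge s$ and every $q$,*
$$\Big\|\sup_{|\theta|\le t}|L_w(\theta)|\Big\|_q\le C_q\,st .$$
*The processes $u\mapsto s^{-2}L_w(su)$ are asymptotically equicontinuous on compact sets.*

*Proof.* Let $|\theta|,|\theta'|\le t$, and put $h=|\theta-\theta'|$ and $\mu=\min(1,\sqrt m\,h)$. By Proposition 1 and (11), $\|p_\theta-p_{\theta'}\|_\infty\le C\mu$ and $\mathbb E|p_\theta-p_{\theta'}|\le Ch$. For $q\ge2$, Rosenthal's inequality gives
$$\|L_w(\theta)-L_w(\theta')\|_q\le C_q\{(h\mu/n)^{1/2}+h^{1/q}(\mu/n)^{1-1/q}\}.$$
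The first term dominates because $\mu/n\le h$. In every regime, $\min(1,\sqrt m\,s)\le ns^3$, so $\mu\le2tns^2$. The increment is therefore at most $C_q\,st\,(h/t)^{1/2}$.

We now use Kolmogorov's criterion. If a continuous process on the unit ball of $\mathbb R^d$ has $L^q$ increments at most $|u-v|^{1/2}$, with $q>2d$, then its modulus of continuity at distance $h$ has $L^q$ norm at most $C_qh^{1/2-d/q}$. Applying this to $L_w(tu)/(st)$ proves both claims. □

**Lemma 4 (Reduction).** *For $t\ge s+|\delta|$,*
$$\sup_{|\theta|\le t}\big|\widehat V(\theta)-\widehat V(0)-\{V(\theta)-V(0)\}-L_\varepsilon(\theta)\big|\prec n^{-1/24}t^2 .$$

*Proof.* For a bounded function $u$, put
$$G_u(\theta)=\frac1n\sum_iu(X_i)\{\widehat p_i(\theta)-\widehat p_i(0)\}-\mathbb E[u\Delta_\theta].$$
Lemmas 2 and 3 give $\sup_{|\theta|\le t}|G_u|\prec n^{-1/24}t$, since $s\le n^{-1/3}$ eventually. The expression to be bounded is $G_b+\delta G_g+n^{-1}\sum_i\varepsilon_i\xi_i$. Only $G_b$ needs a sharper bound.

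On any batch, the optimal total score is convex in $\theta$, with subgradient $\sum_jz_j(\theta)\psi(x_j)$. Integrating along the segment from $0$ to $\theta$ yields
$$\sum_jb(x_j)\{z_j(\theta)-z_j(0)\}=\int_0^1\sum_j\theta^\top\psi(x_j)\{z_j(v\theta)-z_j(\theta)\}\,dv.\tag{16}$$
Average (16) over sample batches and subtract its expectation. This gives
$$G_b(\theta)=\int_0^1\theta^\top\{G_\psi(v\theta)-G_\psi(\theta)\}\,dv,$$
which supplies the additional factor $t$. □

## E Proof of the Regret Theorem

**Population value.** Put $H_n(\theta)=\mathbb E[K_\theta\psi^\top]$. This is the Hessian of the expected optimal score per unit, a convex function with gradient $\mathbb E[\psi p_\theta]$. It is therefore symmetric and positive semidefinite. Taking expectations in (16) gives
$$V(\theta)-V(0)=-\int_0^1v\,\theta^\top H_n(v\theta)\theta\,dv+\delta\int_0^1\theta^\top\mathbb E[K_{v\theta}g]\,dv.\tag{17}$$
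By (12), $H_n\succeq H/2$ on a fixed neighborhood of zero for large $n$. Together with (11), this gives, throughout $\Theta$,
$$V(\theta)-V(0)\le-|\theta|^2/C+C|\delta||\theta|,\qquad \mathcal E(\theta)\le C(|\theta|^2+\delta^2).\tag{18}$$
In particular, the maximizers of $V$ are $O(|\delta|)$. Using (12) in (17) and completing the square, we obtain, as $n\to\infty$ and $\theta\to0$,
$$\mathcal E(\theta)=\tfrac12|\theta-\delta\beta_D|_H^2+o(|\theta|^2+\delta^2).\tag{19}$$

**CATE estimation.** Let $\widehat J$ be the sample version of $J$. The unconstrained least-squares solution is
$$\delta\beta_R+\widehat J^{-1}\frac1n\sum_i\frac{\psi(X_i)}{\sigma^2(X_i)}\big[\varepsilon_i+\delta\{g(X_i)-\psi(X_i)^\top\beta_R\}\big].\tag{20}$$
The summands are centered and have bounded moments. Except with probability $O(n^{-q})$ for every $q$, we have $\widehat J\succeq J/2$ and (20) lies in $\Theta$. Hence $\sqrt n(\widehat\theta_R-\delta\beta_R)\Rightarrow N(0,J^{-1})$, with bounded fourth moments. Equations (18) and (19) now give (5).

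**Moments of EWM.** Let $t_j=2^j(s+|\delta|)$, with $j$ larger than a suitable constant. Suppose $t_j/2<|\widehat\theta_D|\le t_j$. Since $\widehat V(\widehat\theta_D)\ge\widehat V(0)$, (18) forces one of the suprema in Lemmas 3 and 4 to exceed $t_j^2/C$. Markov's inequality gives
$$\mathbb P(t_j/2<|\widehat\theta_D|\le t_j)\le C_q(2^{-jq}+n^{-q/30}).$$
Only indices with $2^j\le C\sqrt n$ matter. Multiplying by $16^j$ and summing, with $q=90$, yields
$$\mathbb E|\widehat\theta_D|^4\le C(s+|\delta|)^4.\tag{21}$$

**The Gaussian limit.** The process $s^{-2}L_\varepsilon(su)$ has covariance $(ns^4)^{-1}\mathbb E[\sigma^2\Delta_{su}\Delta_{sv}]$.

In regimes (i) and (ii), the function $\Delta_{su}-su^\top K$ has sup norm $O(\sqrt m\,s)$. By (13), it has $L^1$ norm $o(s)$. Its second moment is thus $o(\sqrt m\,s^2)=o(ns^4)$. By (11), the covariance converges to $u^\top\Omega v$.

In regime (iii), $ns^4=s$. Condition on $Z$ and substitute $y=\ell_0/s$. Since $\ell_{su}=s\{y+u^\top\chi+o(1)\}$, (3) gives
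$$\Delta_{su}\to\Phi_\gamma(y+u^\top\chi(\lambda,Z))-\Phi_\gamma(y)$$
for almost every $y$. For fixed $u$, (2) gives $|\Delta_{su}|\le Ce^{-|y|/C}$, because $\sqrt m\,s$ is bounded away from zero. Dominated convergence identifies the limiting covariance as that of (4).

In every regime, the coefficient of $\varepsilon_i$ is $\Delta_{su}(X_i)/(ns^2)=O(s)$, so Lyapunov's condition holds. With Lemma 3, we obtain $s^{-2}L_\varepsilon(s\,\cdot)\Rightarrow\mathbb G$ uniformly on compact sets. In regimes (i) and (ii), $\mathbb G(u)=u^\top W$ with $W\sim N(0,\Omega)$. In regime (iii), $\mathbb G=\mathbb G_\gamma$.

**The limiting maximizer.** Lemma 3 implies $\|\sup_{|u|\le t}|\mathbb G(u)|\|_2\le Ct$ for $t\ge1$. By Borel–Cantelli along dyadic radii, $\mathbb G(u)-|u|_H^2/2\to-\infty$ as $|u|\to\infty$. A maximizer $U$ therefore exists.

Every increment of $\mathbb G$ between distinct points has positive variance, since $H$ is nonsingular. A continuous Gaussian process on $\mathbb R^d$ with this property almost surely has at most one maximizer (Kim and Pollard, 1990, Lemma 2.6). Also, $U$ is not almost surely zero, since $\mathbb G(u)>|u|_H^2/2$ with positive probability when $u\neq0$. In regimes (i) and (ii), $U=H^{-1}W$. Thus $v_n=s^2\mathbb E|U|_H^2$ in all regimes.

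**Regret of EWM.** It suffices to consider subsequences along which $\delta/s$ converges in $[-\infty,\infty]$.

Suppose $\delta/s\to\rho\in\mathbb R$. By Lemma 4 and (19), uniformly on compact sets,
$$s^{-2}\{\widehat V(su)-\widehat V(0)\}\Rightarrow\mathbb G(u)-\tfrac12|u-\rho\beta_D|_H^2+\tfrac12|\rho\beta_D|_H^2 .$$
The process $\mathbb G$ has stationary increments, as a shift of $y$ in (4) shows. The maximizer of the limit therefore has the law of $\rho\beta_D+U$. Tight maximizers converge in law when the limit process is continuous and has a unique maximizer (van der Vaart and Wellner, 1996, Theorem 3.2.2). By (21), we conclude that $(\widehat\theta_D-\delta\beta_D)/s\Rightarrow U$, that second moments converge, and that $\mathbb E|U|_H^2<\infty$.

Suppose instead that $|\delta|/s\to\infty$. Lemmas 3 and 4 show that $\delta^{-2}\{\widehat V(\delta u)-\widehat V(0)\}$ converges in probability, uniformly on compact sets, to $u^\top H\beta_D-|u|_H^2/2$. By (21), $\widehat\theta_D/\delta\to\beta_D$ in $L^2$.

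In both cases,
$$\mathbb E|\widehat\theta_D-\delta\beta_D|_H^2=v_n+o(v_n+\delta^2).\tag{22}$$
Equations (18), (19), (21) and (22) prove (6). □

## F Proofs of the Misspecification Results

**Corollary 1.** In regimes (ii) and (iii), $nv_n\to\infty$, so $\delta_*\asymp s$. In regime (i), put $S=H^{-1}K-J^{-1}\psi/\sigma^2$. Expanding the square and using $\mathbb E[K\psi^\top]=H$ gives
$$nv_n-\operatorname{tr}(HJ^{-1})=\mathbb E[\sigma^2|S|_H^2],\qquad \beta_D-\beta_R=\mathbb E[Sg].$$
The first quantity is positive whenever the second is nonzero, so again $\delta_*\asymp s$. Subtracting (6) from (5) gives
$$(\delta^2-\delta_*^2)|\beta_R-\beta_D|_H^2+o(\delta^2+\delta_*^2),$$
which has the asserted sign. □

**Corollary 2.** For growing batches, $H$ and $\beta_D$ depend on the batch size and budget only through $\alpha$. Apply (21) and (22) to the training batches, and (18) and (19) to the deployment batches. This gives $\mathbb E\,\mathcal E(\widehat\theta')=O(\sqrt{m'}/n)+o(\delta^2)=o(s^2)$. When $|\delta|\asymp\delta_*$, Theorem 1 shows that both other methods have excess regret of order $s^2$. □

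**Theorem 2.** For the first claim, take any sequence $\tau=b+sg_n$ with $\|g_n\|_\infty\le M$. Lemma 4, (18) and (21) use only the boundedness of $g$. By (13) and (17), uniformly for bounded $u$,
$$V(su)-V(0)=s^2\{u^\top\mathbb E[Kg_n]-\tfrac12|u|_H^2+o(1)\}.\tag{23}$$
Along any subsequence on which $\mathbb E[Kg_n]$ converges, the argument of Appendix E gives $2\,\mathbb E\,\mathcal E(\widehat\theta_D)/v_n\to1$. Since $\mathbb E[Kg_n]$ is bounded, the first claim follows.

For the lower bound, consider the family
$$\tau_u=b+sg_u,\qquad g_u=m^{-1/2}\sigma^2K^\top\Omega^{-1}Hu,\qquad u\in\mathbb R^d .$$
By Proposition 1 and (11), $\|g_u\|_\infty\le C|u|$ and $\mathbb E[Kg_u]\to Hu$. The log likelihood ratio of the scores against $u=0$ is
$$s\sum_i\frac{g_u(X_i)\varepsilon_i}{\sigma^2(X_i)}-\frac{s^2}2\sum_i\frac{g_u(X_i)^2}{\sigma^2(X_i)} .$$
This is also the likelihood ratio of the full data in the randomized Gaussian model with $e=1/2$, $\mu_1=-\mu_0=\tau/2$ and outcome variance $\sigma^2/4$ (Anonymous, 2026, Section I).

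Put $I=H\Omega^{-1}H$. By (11), $ns^2\mathbb E[g_u^2/\sigma^2]\to u^\top Iu$. Since $s\|g_u\|_\infty\to0$, Lyapunov's theorem and Chebyshev's inequality show that the family is locally asymptotically normal with information $I$.

Fix $A>0$ and let $l(v)=\min\{|v|_H^2,A\}$. Under $\tau_u$, (18) and (23) give
$$\min\{2\mathcal E(sv)/s^2,A\}-l(v-u)\to0,$$
uniformly over $sv\in\Theta$ and bounded $u$. The Hájek–Le Cam theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5) states that, in such a family and for such a bowl-shaped loss, all estimators $\widehat u$ satisfy
$$\lim_{M\to\infty}\liminf_n\sup_{|u|\le M}\mathbb E_u\,l(\widehat u-u)\ge\mathbb E\,l(N(0,I^{-1})).$$
Apply this to $\widehat u=\widehat\theta/s$ and let $A\to\infty$. The right side tends to $\operatorname{tr}(H^{-1}\Omega)=v_n/s^2$. □

## G Cross-Fitted Scores

For each fold, replace its nuisance estimates by the true functions whenever they violate the bounds in Theorem 3. This event depends only on the other folds. Since $\mathcal E$ is bounded, the replacement changes expected regret by $o(1/n)$.

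Fix a fold and condition on the data outside it. Write $\widehat\Gamma_i-\Gamma_i=h(X_i)+\varepsilon_i'$, where $\mathbb E[\varepsilon_i'\mid X_i]=0$. Direct calculation gives
$$h=(\widehat e-e)\Big\{\frac{\widehat\mu_1-\mu_1}{\widehat e}+\frac{\widehat\mu_0-\mu_0}{1-\widehat e}\Big\},$$
so $\|h\|_\infty\le C\zeta_nn^{-1/2}$. By overlap, $|\widehat\Gamma_i-\Gamma_i|\le C\zeta_n(1+|\varepsilon_i|)$. The conditional $L^q$ norms of $\varepsilon_i'$ are therefore at most $C_q\zeta_n$.

This fold changes $\widehat V(\theta)-\widehat V(0)$ by
$$\frac1n\sum_{i\in\text{fold}}\{h(X_i)+\varepsilon_i'\}\{\Delta_\theta(X_i)+\xi_i(\theta)\}.$$
We bound its terms uniformly over $|\theta|\le t$, for $t\ge s$.

- The part containing $\Delta_\theta$ has conditional mean at most $C\zeta_nn^{-1/2}t$ in absolute value, by (11). Its centered supremum has $L^q$ norm at most $C_q\zeta_nst$, by the proof of Lemma 3.
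- The part containing $h\,\xi_i$ is $\prec n^{-1/24}t^2$, by the first bound of Lemma 2.
- The part containing $\varepsilon_i'\xi_i$ is $\prec n^{-1/24}t^2$, by the proof of the second bound of Lemma 2. That proof applies because $\xi_i$ depends only on the covariates.

The total perturbation obeys the bounds used to prove (21), and it is negligible at the scale $s+|\delta|$. Thus (21), (22) and (6) are unchanged.

For CATE estimation, the same conditioning shows that the estimated scores and weights change the average in (20) by $O(\zeta_n(|\delta|+n^{-1/2}))$ in every $L^q$. They change $\widehat J$ by $O(\zeta_n)$. Hence (5) is unchanged, and both corollaries follow as in Appendix F. □
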